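\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\Xb}{\bar{X}_n}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\allowdisplaybreaks

\title{A Single Estimator that Dominates the Empirical Average\\ under Negative Excess Kurtosis, with the Minimax Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every dimension, one estimator has strictly smaller mean squared error than the empirical average for all distributions with excess kurtosis at most $-\delta$, once $n\ge C\log(4/\delta)$. It needs neither the scale nor any moment beyond the fourth. The fraction of the error that it removes is at least $\delta^2/6$ for $n\delta\le12$ and $4\delta/n-24/n^2$ for $n\delta\ge12$, up to a factor arbitrarily close to one. As $\delta\to0$, no estimator can guarantee more. For $\delta\gg n^{-1/2}$ the same gain is attained by a closed-form estimator without tuning, which on the line solves a $\chi^2$-robust problem.
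\end{abstract}

\section{Introduction}

This paper determines how much negative excess kurtosis is worth when a mean is estimated under squared loss.

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X\sim\mu$ on $\R^d$, with mean $\theta$, covariance $\Sigma$, total variance $v=\tr\Sigma>0$ and $m_4=\E|X-\theta|^4<\infty$. Here $|\cdot|$ is the Euclidean norm. Put
\[
t=\E|X-\theta|^2(X-\theta),\qquad \gamma=\frac{|t|}{v^{3/2}},\qquad
\kappa=\frac{m_4-v^2-2\tr\Sigma^2}{v^2}.
\]
For $d=1$, $\gamma$ is the absolute skewness and $\kappa$ is the excess kurtosis. In every dimension $\kappa\ge-2$, and $\kappa=0$ for Gaussians. We call $\mu$ platykurtic if $\kappa<0$, and write $\mathrm N_\delta=\{\mu:\kappa\le-\delta\}$. An estimator $\Xh$ is compared with the empirical average $\Xb$ through
\[
\risk(\Xh,\mu)=\frac{\E|\Xh-\theta|^2}{\E|\Xb-\theta|^2}=\frac nv\,\E|\Xh-\theta|^2 .
\]

Our starting point is the work of \citet{KK}. From $\chi^2$ distributionally robust optimization (DRO) they derive, for $d=1$, the estimator $\Xb+\bar\lambda T_n$, where $T_n$ is the third central sample moment. Their main result, Theorem 2, shows that it beats $\Xb$ at a platykurtic $\mu$ for $n\ge3$ and\footnote{This is the range given by their proof. Their statement has $8/n$ in place of $2(n-1)(n-2)/n^3$.}
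\[
0<\bar\lambda<\frac{2(n-1)(n-2)}{n^3}\,\frac{|\kappa|v^2}{\E T_n^2}.
\]
They leave $d>1$ open. The range depends on the unknown $\mu$, and it is empty when the sixth moment is infinite. Thus each distribution gets its own estimator, and none of these estimators dominates $\Xb$ on $\mathrm N_\delta$.

Related results also depend on the distribution. \citet{AP} and \citet{GKL} give conditions under which a sufficiently small robust or optimistic perturbation improves on sample average approximation at a given $\mu$. \citet{Lam} and \citet{LW} show, for broad families of perturbations, that without side information such gains are of higher order only. When $\mu$ is known up to translation, polynomial corrections of $\Xb$ are the classical polynomial Pitman estimators \citep{KKF}. Uniform second-order gains are known in parametric models: see \citet{Levit} and \citet{Bickel} for a restricted normal mean, and \citet{Landsman} and \citet{BBL} for exponential families with a known variance function. We know of no earlier answer to the following question.
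\begin{center}
\textit{Can one estimator beat $\Xb$ on all of $\mathrm N_\delta$, and by how much?}
\end{center}

Our first result (Theorem \ref{th:closed}) is that a data-driven multiplier removes the dependence on $\mu$ and on sixth moments. With $R_i=X_i-\Xb$, let
\[
\Sigma_n=\frac1n\sum_iR_iR_i^\top,\qquad v_n=\tr\Sigma_n,\qquad T_n=\frac1n\sum_i|R_i|^2R_i .
\]

\begin{informal}
For every $d$ and every platykurtic $\mu$, the estimator $\Xb+2T_n/(nv_n)$ has $\risk\le1+4\kappa/n+Cn^{-3/2}$, with an absolute constant $C$.
\end{informal}

Our main result (Theorem \ref{th:main}) reaches margins $\delta$ that are exponentially small in $n$, and comes with a matching bound for all estimators. Define
\begin{equation}\label{psi}
\Psi_n(\delta)=\max_{0\le\lambda\le2}\Big(\frac{2\lambda\delta}{n}-\frac{6\lambda^2}{n^2}\Big)=
\begin{cases}\delta^2/6,&n\delta\le12,\\ 4\delta/n-24/n^2,&n\delta\ge12.\end{cases}
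\end{equation}

\begin{informal}
If $n\ge C\log(4/\delta)$, one explicit estimator strictly dominates $\Xb$ on $\mathrm N_\delta$. As $\delta\to0$ and $n/\log(1/\delta)\to\infty$, uniformly in $d$,
\[
\inf_{\Xh}\ \sup_{\mu\in\mathrm N_\delta}\risk(\Xh,\mu)=1-(1+o(1))\,\Psi_n(\delta).
\]
\end{informal}

For $d=1$ the margin cannot be dropped (Proposition \ref{pr:margin}). The proofs are in the appendices.

\section{A self-normalized distributionally robust estimator}\label{sec:dro}

For $0<\lambda\le2$ define, with $0/0=0$,
\begin{equation}\label{closed}
\Xh_\lambda=\Xb+\frac\lambda n\,\frac{T_n}{v_n}.
\end{equation}
On the line this is an exact DRO solution. The re-weighting that shows it has the form found in \citet[Lemma 2]{KK}.

\begin{lemma}[Saddle point]\label{le:dro}
Let $d=1$, $n\ge8$, $v_n>0$, and let $\mu_n$ be the empirical measure. Put $\beta=\lambda/((n-2\lambda)v_n)$ and $\rho=\beta^2\var_{\mu_n}[(X-\Xh_\lambda)^2]$. Then $\Xh_\lambda$ minimizes
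$x\mapsto\sup\{\E_\nu(X-x)^2:\chi^2(\nu\|\mu_n)\le\rho\}$, where $\nu$ ranges over probability measures.
\end{lemma}

\begin{theorem}[Domination without tuning]\label{th:closed}
For every $K\ge1$ there is $C_K$ such that, for all $d\ge1$, $n\ge3$, $0<\lambda\le2$ and all $\mu$ with $m_4\le Kv^2$,
\[
\risk(\Xh_\lambda,\mu)\le1+\frac{2\lambda\kappa-\lambda(2-\lambda)\gamma^2}{n}+\frac{C_K}{n^{3/2}} .
\]
\end{theorem}

Platykurtic distributions satisfy the hypothesis with $K=3$. The theorem also gives an improvement, for large $n$, at leptokurtic distributions with $\kappa<(1-\lambda/2)\gamma^2$.

Estimating the scale is in fact better than knowing it. The correlation between $\Xb$ and $v_n$ contributes $-2\lambda\gamma^2/n$, which pays for the squared bias $\lambda^2\gamma^2/n$ up to $\lambda=2$. A deterministic multiplier has no such term. For $d=1$, the quantities $n\E(\Xb-\theta)T_n$ and $\E T_n$ equal $\kappa v^2$ and $t$ times the same factor $(n-1)(n-2)/n^2$. Since $\E T_n^2\ge(\E T_n)^2$, even the best $\bar\lambda$ for the true $\mu$ gives $\risk(\Xb+\bar\lambda T_n,\mu)\ge1-\kappa^2/(n\gamma^2)$. At the two-point law with $\kappa=-\delta>-2$, that gain is at most $\delta^2/((2-\delta)n)$. The estimator $\Xh_2$ gains at least $4\delta/n-O(n^{-3/2})$.

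\section{Truncated skewness and the reciprocal of the variance}\label{sec:split}

To reach small margins we estimate the two factors $t$ and $1/v$ of the correction separately. For $s>0$ and a sample of size $N\ge3$, put
\[
U_s=\frac1{N(N-1)(N-2)}\sum_{i,j,l\text{ distinct}}\frac{|X_i-X_j|^2}{1+s|X_i-X_j|^2}\,(X_i-X_l).
\]
At $s=0$ this would be unbiased for $t$. The point of this truncation is that its effect on the covariance with $\Xb$ is favorable, apart from a term controlled by fourth moments. This already extends the theorem of \citet{KK} to every dimension, for every $n\ge3$ and without sixth moments.

\begin{proposition}[All sample sizes]\label{pr:small}
Let $d\ge1$, $n\ge3$ and $\delta,s>0$, and compute $U_s$ on the whole sample. For every $\mu\in\mathrm N_\delta$ with $v\le\delta/(24s)$,
\[
\risk\Big(\Xb+\frac{\delta s}{6n}U_s,\ \mu\Big)\le1-\frac{\delta^2sv}{12n}.
\]
\end{proposition}

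When no bound on $v$ is available, fix $0<\eps\le1/12$ and $0<\lambda\le2(1-\eps)$. Split the sample into blocks $D_1,D_2,D_3$ of size $2m$, where $m=\lfloor\eps n\rfloor$, and a block $D_4$ of size $N=n-6m$. Within each of the first three blocks, disjoint pairs give $m$ independent copies of $Q=|X-X'|^2/2$, which has mean $v$.
\begin{enumerate}
\item From $D_1$, form $\lfloor m/32\rfloor$ disjoint groups of $32$ copies of $Q$. Let $P$ be twice the median of the group means.
\item From $D_2$, form $k=\lfloor m/L\rfloor$ disjoint groups of $L=\lceil300/\eps\rceil$ copies, with means $\bar Q_1,\dots,\bar Q_k$. Let
\[
W=\frac1P\sum_{l=0}^k\prod_{j=1}^l\Big(1-\frac{\bar Q_j}{P}\Big).
\]
\item Let $\hat v$ be the mean of the copies in $D_3$. Put $\tau=(1+2\eps)\lambda/(2N)$ and $\hat s=\tau/\hat v$.
\item Compute $U_{\hat s}$ on $D_4$. Let $\Xh_{\lambda,\eps}$ be the projection of
\[
\Xb+\frac\lambda n\,W\,U_{\hat s}
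\]
onto the closed ball with center $\Xb$ and radius $3\max_{i,j}|X_i-X_j|$. If $P\hat v=0$, return $\Xb$.
\end{enumerate}
The average $\Xb$ and the radius use all $n$ observations. Step 1 is the median of means \citep[see][]{DLLO}. Step 2 uses the geometric series with independent factors, known from Monte Carlo estimation of reciprocals \citep{Booth}. The level $\tau$ is chosen so that the gain from truncation cancels the part of the variance of $U_{\hat s}$ that fourth moments do not control.

\begin{theorem}[Risk bound with an exponentially small remainder]\label{th:split}
There are $C,c>0$ depending only on $\eps$ such that, for all $d\ge1$, $n\ge C$, $0<\lambda\le2(1-\eps)$ and all $\mu$ with $\kappa\le0$,
\[
\risk(\Xh_{\lambda,\eps},\mu)\le1+(2-\eps)\frac{\lambda\kappa}n+(6+110\eps)\frac{\lambda^2}{n^2}+Ce^{-cn}.
\]
\end{theorem}

\section{Minimax mean squared error under negative excess kurtosis}\label{sec:main}

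\begin{theorem}[Uniform strict domination and the minimax gain]\label{th:main}
For every $\eta\in(0,1)$ there are $C_\eta,\delta_\eta>0$ such that the following hold for all $d\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\delta\le2$ and $n\ge C_\eta\log(4/\delta)$. With $\eps=\eta/23$ and $\lambda=(1-\eps)\min\{2,n\delta/6\}$,
\[
\sup_{\mu\in\mathrm N_\delta}\risk(\Xh_{\lambda,\eps},\mu)\le1-(1-\eta)\Psi_n(\delta).
\]
\item[(b)] Let $0<\delta\le\delta_\eta$ and $n\ge1$. Every measurable estimator $\Xh$ satisfies
\[
\sup_{\mu\in\mathrm N_\delta}\risk(\Xh,\mu)\ge1-(1+\eta)\Psi_n(\delta).
\]
\end{enumerate}
\end{theorem}

In particular, there is an absolute $c>0$ such that an estimator depending only on $n$ strictly beats $\Xb$ at every distribution with $\kappa\le-4e^{-cn}$.

The two regimes of $\Psi_n$ correspond to two ways in which an adversary can move the mean. Translation stays in $\mathrm N_\delta$ forever, but a non-Gaussian shape reveals extra Fisher information, at a cost $\delta^2/6$. Exponential tilting reveals nothing extra, but it eventually leaves $\mathrm N_\delta$, at a cost $4\delta/n$. The proof of (b) builds a family that combines the two. Pure translation is optimal up to $n\delta=12$, and a mixture is optimal afterwards. We apply the weighted van Trees argument of \citet{GL} to this family. The prior is the square of an approximate ground state, as in \citet{Levit} and \citet{Bickel}.

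\begin{proposition}[A margin is necessary]\label{pr:margin}
Let $d=1$ and $n\ge1$. If $\risk(\Xh,\mu)\le1$ for every platykurtic $\mu$, then $\Xh=\Xb$ Lebesgue almost everywhere.
\end{proposition}

\section{Conclusion and future work}

A kurtosis margin $\delta$ and $O(\log(1/\delta))$ observations suffice for uniform domination of the empirical average, and $\Psi_n(\delta)$ is the best guaranteed gain as $\delta\to0$. We have not determined the exact constant for fixed $\delta$, nor whether the logarithmic sample size is necessary when the scale is unknown. The constants $C_\eta$ are not optimized. The least favorable distributions lie on a line, so classes with well-spread covariance may allow a larger gain.

\appendix
\section{Proofs of Section \ref{sec:dro}}

In all upper bounds on the risk we translate and rescale so that $\theta=0$ and $v=1$. In Proposition \ref{pr:small} this replaces $s$ by $sv$; the other estimators are equivariant. With $A=\sum_iX_i$,
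\begin{equation}\label{basic}
n\big(\risk(\Xb+H/n,\mu)-1\big)=2\E\langle A,H\rangle+\E|H|^2 .
\end{equation}
We write $\|\cdot\|_p$ for the $L^p$ norm. A sum of $j$ observations has fourth moment at most $jm_4+3j^2$, and $\|\max_i|X_i|\|_4^4\le nm_4$. For i.i.d.\ $Z_i\ge0$ with mean one, Chernoff's bound and $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give
\begin{equation}\label{tail}
\Pr(Z_1+\dots+Z_j\le j/2)\le\exp\big(-j/(8\E Z_1^2)\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:dro}]
Let $e=\Xh_\lambda-\Xb$ and $Z_i=(R_i-e)^2$, with average $\bar Z=v_n+e^2$. Give $X_i$ the weight $w_i=(1+\beta(Z_i-\bar Z))/n$. Since $|T_n|/v_n\le\max_i|R_i|\le\sqrt{nv_n}$, we have $\beta\bar Z\le2(1+4/n)/(n-4)<1$. So $w$ is a probability measure, and $\chi^2(w\|\mu_n)=\rho$. Its mean is $\Xb+\beta(T_n-2ev_n)=\Xb+e$, so $\Xh_\lambda$ is the best response to $w$. Conversely, by Cauchy--Schwarz, every feasible $\nu$ has $\E_\nu Z\le\bar Z+(\rho\var_{\mu_n}Z)^{1/2}=\E_wZ$. Hence $(w,\Xh_\lambda)$ is a saddle point.
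\end{proof}

\begin{proof}[Proof of Theorem \ref{th:closed}]
Constants in this proof depend only on $K$.

\emph{Step 1: an uncentered version.} Let $a_i=|X_i|^2$, $S=1+\sum_ia_i$, $S_i=S-a_i$ and $S_{ij}=S-a_i-a_j$. By \eqref{tail}, $\E S_{12}^{-p}\le Cn^{-p}$ for $0<p\le5/2$. Since $\|S_1-n\|_2\le C\sqrt n$, it follows that $n\E S_1^{-1}=1+O(n^{-1/2})$. For $h_1=\sum_ja_jX_j/S$ we have the identity
\[
\langle A,h_1\rangle+|h_1|^2=\sum_{i,j}a_j\langle X_i,X_j\rangle\Big(\frac1S+\frac{a_i}{S^2}\Big)
=\sum_{i,j}a_j\langle X_i,X_j\rangle\Big(\frac1{S_i}-\frac{a_i^2}{S_iS^2}\Big).
\]
A diagonal term is at most $a_i^2/S_i$. For $i\ne j$, the part with $1/S_i$ has mean zero, and the other part is at most $a_i^2a_j^{3/2}S_{ij}^{-5/2}$ in absolute value. By independence,
\begin{equation}\label{h1}
\E\langle A,h_1\rangle+\E|h_1|^2\le m_4+Cn^{-1/2}.
\end{equation}
Next, $\E h_1=n\E[a_1X_1/S]$ and $0\le S_1^{-1}-S^{-1}\le a_1^{1/2}S_1^{-3/2}$, so $|\E h_1-t|\le Cn^{-1/2}$. Finally $|h_1|^2\le\sum_ia_i^2/S$, which gives $\|h_1\|_2\le C$ and $|h_1|^2\le\max_ia_i$.

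\emph{Step 2: centering.} Let $h=T_n/v_n$. Substituting $X_i=R_i+\Xb$ gives
\[
Sh_1/n=T_n+(v_nI+2\Sigma_n)\Xb+|\Xb|^2\Xb,\qquad S/n=v_n+n^{-1}+|\Xb|^2 .
\]
Hence, when $v_n>0$, the remainder $e=h-h_1+(I+2\Sigma)\Xb$ equals
\begin{equation}\label{rem}
e=2\Big(\Sigma-\frac{\Sigma_n}{v_n}\Big)\Xb+\frac{(n^{-1}+|\Xb|^2)h_1-|\Xb|^2\Xb}{v_n}.
\end{equation}
We claim that $\|e\|_2$ and $\E|A||e|$ are $O(n^{-1/2})$.

Let $G$ be the event that $v_n\ge1/8$ and that $|X_i|\le2$ for at least half of the indices. We have $nv_n\ge\sum_{j\le n/2}|X_{2j}-X_{2j-1}|^2/2$ and $\Pr(|X|>2)\le1/4$. So \eqref{tail} and the binomial tail bound give $\Pr(G^c)\le Ce^{-cn}$. As $|e|\le C\max_i|X_i|$ always, H\"older's inequality shows that $G^c$ contributes an exponentially small amount to both quantities.

On $G$ we have $|\Xb|\le2+\sqrt{2v_n}$, so $|\Xb|^2\le Cv_n$ and $|h_1|^2\le Cnv_n$. Then \eqref{rem} gives $|e|\le C(|\Xb|+n^{-1/2}+\sqrt n|\Xb|^2)$, which proves the first claim. Also on $G$,
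\[
|A||e|\le C\big(n|\Xb|^2\|\Sigma-\Sigma_n/v_n\|_{\rm op}+|\Xb||h_1|+n|\Xb|^4+n|\Xb|^3|h_1|\big).
\]
The operator norm is at most $\|\Sigma-\Sigma_n\|_{\rm F}+|v_n-1|$, whose $L^2$ norm is $O(n^{-1/2})$. Thus the first three terms have mean $O(n^{-1/2})$. For the last one, use symmetry, $S\ge a_1$, and $S\ge n/8$ on $G$:
\[
\E\big[n|\Xb|^3|h_1|\one_G\big]\le\frac1n\E\frac{|A|^3|X_1|^3\one_G}{S}
\le\frac4n\Big(m_4+\frac8n\E|X_1|^3\,\E|A-X_1|^3\Big)\le Cn^{-1/2}.
\]

\emph{Step 3: conclusion.} Since $\E\langle A,(I+2\Sigma)\Xb\rangle=1+2\tr\Sigma^2$, Steps 1 and 2 yield
\[
\E\langle A,h\rangle+\E|h|^2\le\kappa+Cn^{-1/2},\qquad \E|h|^2\ge\gamma^2-Cn^{-1/2}.
\]
For $H=\lambda h$, the right side of \eqref{basic} is $2\lambda(\E\langle A,h\rangle+\E|h|^2)-\lambda(2-\lambda)\E|h|^2$. The theorem follows.
\end{proof}

\section{Proofs of Section \ref{sec:split}}

Here $\theta=0$, $v=1$ and $\kappa\le0$, so $m_4\le3$. Let $x,y,z$ be independent with law $\mu$, and put $\sigma_j=\tr\Sigma^j\le1$. Define
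\[
r=|x-y|^2,\quad q=\frac{|x+y|^2}2,\quad g_s(r)=\frac r{1+sr},\quad \ell_s(r)=r-g_s(r)=\frac{sr^2}{1+sr},\quad J_s=\E\frac{r^2q}{1+sr}.
\]
Expanding the squares gives
\begin{equation}\label{mom}
\E r=2,\qquad \E\frac{r(x+y)}2=t,\qquad \E rq=\kappa+2,\qquad M:=\E r^2=2m_4+2+4\sigma_2\le12 .
\end{equation}
In particular $sJ_s\le2$ and $\E\ell_s(r)\le sM$. After symmetrizing in its first two arguments, the kernel of $U_s$ is $\psi=g_s(r)(\frac{x+y}2-z)$. Therefore
\begin{align}
t_s&:=\E U_s=t-\E\,\ell_s(r)\frac{x+y}2,\qquad\text{where}\quad \E\,\ell_s(r)\frac{|x+y|}2\le s\sqrt{6J_s},\label{ts}\\
\kappa_s&:=\E\Big\langle\sum_{i\le N}X_i,U_s\Big\rangle=\E g_s(r)(q-1)=\kappa-sJ_s+\E\ell_s(r)\le\kappa-s(J_s-M).\label{ks}
\end{align}
The inequality in \eqref{ts} is Cauchy--Schwarz. Note also that $|\kappa_s|\le2$.

\begin{proof}[Proof of Proposition \ref{pr:small}]
By \eqref{ks}, $\kappa_s\le-\delta+12s\le-\delta/2$. Since $g_s(r)^2\le r/s$, we have $\E|U_s|^2\le\E|\psi|^2=\E g_s(r)^2(q/2+1)\le3/s$. So for $H=\delta sU_s/6$, \eqref{basic} is at most $-\delta^2s/6+\delta^2s/12$.
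\end{proof}

\begin{lemma}[Variance of the truncated skewness]\label{le:var}
For $0<s\le1$ and an absolute constant $C$,
\[
N\,\E|U_s-t_s|^2\le J_s-M+6-3\kappa+3\gamma^2+C(\sqrt s+N^{-1})(1+J_s).
\]
\end{lemma}

\begin{proof}
Let $\Gamma=g_s(r)(x+y)$, $\Gamma_1(x)=\E[\Gamma\mid x]-\E\Gamma$ and $\bar g=\E g_s(r)$. The three centered one-variable projections of $\psi$ add up to $\phi(x)=\Gamma_1(x)-\bar gx$. The variance formula for U-statistics \citep{Hoeffding}, applied to each coordinate, gives
\[
\E|U_s-t_s|^2\le N^{-1}\E|\phi|^2+CN^{-2}\E|\psi|^2,\qquad \E|\psi|^2\le J_s/2+12 .
\]
We have $\E\langle\Gamma,x\rangle=\E g_s(r)q=\kappa_s+\bar g$. Also $|\bar g-2|\le12s$ and $|\kappa_s-\kappa|\le s(J_s+12)$. Hence
\begin{equation}\label{phi}
\E|\phi|^2=\E|\Gamma_1|^2-2\bar g\kappa_s-\bar g^2\le\E|\Gamma_1|^2-4\kappa-4+Cs(1+J_s).
\end{equation}
For integrable $F(x,y)$ let $\Pi F=F-\E[F\mid x]-\E[F\mid y]+\E F$. This operator annihilates functions of one variable and is an orthogonal projection on $L^2$. By orthogonality,
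\begin{equation}\label{orth}
2\E|\Gamma_1|^2+\E|\Pi\Gamma|^2\le\E|\Gamma|^2\le2J_s .
\end{equation}
It remains to bound $\E|\Pi\Gamma|^2$ from below. Write $\Gamma=\Gamma^0-\Theta$, where $\Gamma^0=r(x+y)$ and $\Theta(x,y)=\ell_s(r)(x+y)$.

Let $B(x)=|x|^2I-2xx^\top$ and $B_0(x)=B(x)-(I-2\Sigma)$. Then $\Gamma^0=|x|^2x+|y|^2y+B(x)y+B(y)x$, so $\Pi\Gamma^0=B_0(x)y+B_0(y)x$. As $B(x)^2=|x|^4I$,
\[
\E|B_0(x)y|^2=m_4-\tr\big((I-2\Sigma)^2\Sigma\big)=m_4-1+4\sigma_2-4\sigma_3 .
\]
Moreover
\[
\E\langle B_0(x)y,B_0(y)x\rangle=\E\langle B(x)y,B(y)x\rangle=-3\gamma^2+4\E\langle x,y\rangle^3\ge-3\gamma^2,
\]
because $\E\langle x,y\rangle^3=|\E x^{\otimes3}|^2$. In particular $\|\Pi\Gamma^0\|_2\le C$.

For $\Theta$, note that $\ell_s(u)/u$ is increasing, $\ell_s'(u)\le2\ell_s(u)/u$ and $\ell_s(4u)\le16\ell_s(u)$. So on the ball $|y|\le|x|$, the derivative of $\Theta$ in $y$ has norm at most $C\ell_s(|x|^2)$. On that ball, therefore,
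\[
|\Theta(x,y)-\Theta(x,0)-\Theta(0,y)|\le C\ell_s(|x|^2)|y| .
\]
By symmetry and the two properties of $\Pi$,
\[
\E|\Pi\Theta|^2\le C\,\E\ell_s(|x|^2)^2\le Cs\,\E\frac{|x|^6}{1+s|x|^2}\le Cs(1+J_s).
\]
For the last step, restrict the expectation defining $J_s$ to $\{|x|\ge4,\ |y|\le2\}$. There $|x\pm y|\ge|x|/2$, and $\Pr(|y|\le2)\ge3/4$. Altogether,
\[
\tfrac12\E|\Pi\Gamma|^2\ge m_4-1+4\sigma_2-4\sigma_3-3\gamma^2-C\sqrt s\,(1+J_s).
\]
Insert this in \eqref{orth} and \eqref{phi}, and use \eqref{mom} and $m_4=\kappa+1+2\sigma_2$. The result is
\[
\E|\phi|^2\le J_s-M+2\sigma_2+4\sigma_3-3\kappa+3\gamma^2+C\sqrt s\,(1+J_s),
\]
and $2\sigma_2+4\sigma_3\le6$.
\end{proof}

For the rest of this appendix, constants depend only on $\eps$, and $n$ is large in terms of $\eps$. Let $A_j$ be the sum of the observations in $D_j$.

\begin{lemma}[Reciprocal of the variance]\label{le:W}
Let $G_1=\{1\le P\le3\}$ and $\widetilde W=W\one_{G_1}$. Then $\E\widetilde W^2\le1+\eps$. Each of $\Pr(G_1^c)$, $|\E\widetilde W-1|$ and $|\E(A_1+A_2)\widetilde W+t|$ is at most $Ce^{-cn}$.
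\end{lemma}

\begin{proof}
By \eqref{mom}, $\var Q\le2$. So a mean of $32$ copies leaves $[1/2,3/2]$ with probability at most $1/4$, and the binomial tail bound controls $\Pr(G_1^c)$.

Condition on $D_1$, assume $G_1$, and let $p=1-1/P\in[0,2/3]$. The factors $1-\bar Q_j/P$ are independent. Each has mean $p$, variance at most $2/L$, and second moment at most $1/2$. Thus $\E[W\mid D_1]=1-p^{k+1}$. A product of $l$ factors has variance at most $(2l/L)2^{-(l-1)}$, so
\[
\var(W\mid D_1)\le\frac2L\Big(\sum_{l\ge1}l\,2^{-(l-1)/2}\Big)^2\le\frac{300}L\le\eps .
\]
This gives the bounds on $\E\widetilde W^2$ and $\E\widetilde W$. Since $\E A_1=0$, Cauchy--Schwarz also gives $|\E A_1\widetilde W|\le Ce^{-cn}$. Finally, $\E A_2\bar Q_j=t$ by \eqref{mom}, so
\[
\E[A_2W\mid D_1]=-\frac t{P^2}\sum_{l=1}^klp^{l-1}=-t\big(1+O(k(2/3)^k)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:split}]
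Let $G_3=\{\hat v\ge1/2\}$. By \eqref{tail}, $\Pr(G_3^c)\le Ce^{-cn}$. Also $\|\hat v-1\|_2\le Cn^{-1/2}$. Put $\widetilde U=U_{\hat s}\one_{G_3}$ and $\widetilde X=\Xb+\lambda\widetilde W\widetilde U/n$. Here $\widetilde W$ depends only on $(D_1,D_2)$, and $\widetilde U$ only on $(D_3,D_4)$.

\emph{Step 1: the projection.} Let $G=G_1\cap G_3\cap\{\min_i|X_i|\le2\}$, so that $\Pr(G^c)\le Ce^{-cn}$. On $G$ the diameter of the sample is at least $\sqrt{2\hat v}\ge1$. Hence the ball onto which we project contains $\theta=0$, and $|\Xh_{\lambda,\eps}|\le|\widetilde X|$. Off $G$ we use $|\Xh_{\lambda,\eps}|\le7\max_i|X_i|$ and Cauchy--Schwarz. Thus
\[
\risk(\Xh_{\lambda,\eps},\mu)\le\risk(\widetilde X,\mu)+Ce^{-cn}.
\]

\emph{Step 2: the random truncation level.} Write $J=J_\tau$. Let $\mathcal E$ denote any quantity with
\[
|\mathcal E|\le Cn^{-1/4}\big(\gamma^2+\tau(1+J)\big)+Ce^{-cn}.
\]
Since $\tau\le C/n$, each of $\gamma\tau\sqrt J$, $\tau^2J$ and $n^{-1/4}\tau\sqrt J$ is of this form. We have $\ell_{\hat s}(r)=\tau r^2/(\hat v+\tau r)$. So on $G_3$, using \eqref{ts} for the last bound,
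\begin{equation}\label{cmp}
\hat s\le2\tau,\qquad J_{\hat s}\le\max(1,\hat v)J,\qquad \hat sJ_{\hat s}\ge\frac{\tau J}{\max(1,\hat v)},\qquad |t_{\hat s}-t|\le2\tau\sqrt{6J}.
\end{equation}

\emph{Step 3: the cross term.} By Lemma \ref{le:W} and \eqref{cmp},
\[
\E\langle A_1+A_2,\widetilde W\widetilde U\rangle=\big\langle\E(A_1+A_2)\widetilde W,\ \E t_{\hat s}\one_{G_3}\big\rangle=-\gamma^2+\mathcal E .
\]
By \eqref{ks} and \eqref{cmp},
\[
\E\langle A_4,\widetilde W\widetilde U\rangle=\E\widetilde W\cdot\E\kappa_{\hat s}\one_{G_3}\le\kappa-\tau(J-M)+\mathcal E .
\]
For $A_3$, insert in \eqref{ts} the identity
\[
\ell_{\hat s}(r)=\ell_\tau(r)\Big(1+\frac{1-\hat v}{1+\tau r}+\frac{(1-\hat v)^2}{(1+\tau r)(\hat v+\tau r)}\Big).
\]
It gives $t_{\hat s}=t_\tau+(1-\hat v)t'+t''$, where $t'$ is deterministic and $|t'|\le\tau\sqrt{6J}$. On $G_3$ we have $(1-\hat v)^2/\hat v\le\sqrt2|1-\hat v|^{3/2}$, so $|t''|\le C\tau\sqrt J\,|1-\hat v|^{3/2}$. In the first two terms, H\"older's inequality lets us drop $\one_{G_3}$ at a cost $Ce^{-cn}$. Now $\E A_3=0$, $\E A_3\hat v=t$, and
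\[
\E|A_3||1-\hat v|^{3/2}\le\|A_3\|_4\|1-\hat v\|_2^{3/2}\le Cn^{-1/4}.
\]
Hence $|\E\langle A_3,\widetilde W\widetilde U\rangle|\le C(\gamma+n^{-1/4})\tau\sqrt J+Ce^{-cn}$. Adding the three contributions,
\begin{equation}\label{cross}
\E\langle A,\widetilde W\widetilde U\rangle\le\kappa-\gamma^2-\tau(J-M)+\mathcal E .
\end{equation}

\emph{Step 4: the quadratic term.} Apply Lemma \ref{le:var} conditionally on $D_3$. Using \eqref{cmp}, $\lambda/N\le2\tau$ and $\E\widetilde W^2\le1+\eps$, we get
\begin{equation}\label{quad}
\lambda\,\E|\widetilde W\widetilde U|^2\le(1+\eps)\lambda\Big(\gamma^2+\frac{J-M+6-3\kappa}N\Big)+\mathcal E .
\end{equation}

\emph{Step 5: cancellation.} Combine \eqref{basic}, \eqref{cross} and \eqref{quad}. Since $2\tau=(1+2\eps)\lambda/N$ and $2-(1+\eps)\lambda\ge2\eps^2$,
\[
\frac n\lambda\big(\risk(\widetilde X,\mu)-1\big)\le2\kappa-2\eps^2\gamma^2+\frac\lambda N\big(-\eps J+\eps M+(1+\eps)(6-3\kappa)\big)+\mathcal E .
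\]
For large $n$ we have $|\mathcal E|\le\eps^2\gamma^2+\eps\lambda(1+J)/N+Ce^{-cn}$ and $3(1+\eps)\lambda/N\le\eps$. As $M\le12$ and $\kappa\le0$, the right side is then at most
\[
(2-\eps)\kappa+(6+19\eps)\lambda/N+Ce^{-cn}.
\]
Finally, $1/N\le(1+12\eps)/n$ and $(6+19\eps)(1+12\eps)\le6+110\eps$.
\end{proof}

\section{Proofs of Section \ref{sec:main}}

The maximum in \eqref{psi} is attained at $\lambda_*=\min\{2,n\delta/6\}$. For $\delta\le2$,
\begin{equation}\label{psib}
\Psi_n(\delta)\ge\frac{\lambda_*\delta}n\ge\max\Big\{\frac{6\lambda_*^2}{n^2},\ \frac{\delta^2}{6n}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
By Theorem \ref{th:split} and \eqref{psib}, every $\mu\in\mathrm N_\delta$ satisfies
\[
1-\risk(\Xh_{\lambda,\eps},\mu)\ge(2-3\eps)\frac{\lambda_*\delta}n-(6+110\eps)\frac{\lambda_*^2}{n^2}-Ce^{-cn}\ge(1-22\eps)\Psi_n(\delta)-Ce^{-cn}.
\]
If $C_\eta$ is large, then $n\ge C_\eta\log(4/\delta)$ implies both $n\ge C$ and $Ce^{-cn}\le\eps\delta^2/(6n)\le\eps\Psi_n(\delta)$.
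\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
It suffices to treat $d=1$: place the distributions on the first axis and keep the first coordinate of $\Xh$. Fix $\eps\in(0,1/2)$.

\emph{Step 1: a variance profile.} The solution of $y''=-2\sqrt y$, $y(0)=1$, $y'(0)=0$ is even, and it is smooth and strictly concave while positive. So it reaches zero at two finite points $\pm u_0$. On $(-u_0,u_0)$, the function $V_0=\sqrt y$ satisfies $(V_0V_0')'=-V_0$. Let $\omega_0=(V_0-\zeta)_+$, extended by zero. For small $\zeta=\zeta(\eps)>0$, integration by parts gives
\[
\int V_0\,\omega_0'^2=\int V_0\,\omega_0\le(1+\eps)\int\omega_0^2,
\]
since both of the last two integrals tend to $\int V_0^2$ as $\zeta\to0$. Choose a smooth positive function $\bar V$ on $\R$ that equals $V_0$ near the support of $\omega_0$ and is constant outside a compact set. For $0<a\le2$, set $V(u)=\bar V(\sqrt a\,u)$ and $\omega(u)=\omega_0(\sqrt a\,u)$, and let $\Omega$ be the support of $\omega$. Then
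\begin{equation}\label{prof}
(VV')'=-aV\ \text{ on }\Omega,\qquad \int V\omega'^2\le(1+\eps)\,a\int\omega^2 .
\end{equation}

\emph{Step 2: the family.} For $0\le b\le1$ and $u\in\R$, let $\mu_u$ have density $f_u(x)\propto e^{-\Phi(u,x)/\delta}$, where
\[
\Phi(u,x)=\int_u^x\Big(\frac{x-w}{V(w)}+\frac{b\,(x-w)^3}{V(w)^2}\Big)dw .
\]
This is an exponential family if $b=0$, and it would be a location family if $V$ were constant. All error terms below refer to $\delta\to0$ with $\eps$ fixed, and they are uniform in $u$, $a$, $b$ and $n$.

We have $\Phi(u,x)\ge c(x-u)^2$. The first four $x$-derivatives of $\Phi$ at $x=u$ are $0$, $1/V$, $(1/V)'$ and $(1/V)''+6b/V^2$. The fifth is bounded everywhere. In the variable $z=(x-u)/\sqrt{\delta V(u)}$, therefore,
\[
\frac\Phi\delta=\frac{z^2}2+\frac{\alpha z^3}6+\frac{\beta z^4}{24}+O(\delta^{3/2}|z|^5),\qquad
\alpha=-\sqrt\delta\,\frac{V'}{\sqrt V},\quad \beta=\delta\Big(\frac{2V'^2}V-V''+6b\Big).
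\]
Both $\Phi/\delta$ and $z^2/2$ are at least $cz^2$. So Taylor's formula for the exponential gives
\[
e^{-\Phi/\delta}=e^{-z^2/2}\Big(1-\frac{\alpha z^3}6-\frac{\beta z^4}{24}+\frac{\alpha^2z^6}{72}\Big)+O\big(\delta^{3/2}e^{-c'z^2}\big).
\]
Up to $O(\delta^{3/2})$, the moments of $z$ under $\mu_u$ are then
\[
\E z=-\frac\alpha2,\qquad \E z^2=1-\frac\beta2+\frac{5\alpha^2}4,\qquad \E z^3=-\frac{5\alpha}2,\qquad \E z^4=3-4\beta+\frac{25\alpha^2}2 .
\]
Also $\E z^6=15+o(1)$. By \eqref{prof}, for $u\in\Omega$,
\begin{equation}\label{kurt}
\kappa(\mu_u)=3\alpha^2-\beta+O(\delta^{3/2})=-(a+6b)\,\delta+O(\delta^{3/2}).
\end{equation}

Let $\theta(u)$, $v(u)$ and $\mathcal I(u)$ be the mean, variance and Fisher information of the family. The score $\partial_u\log f_u$ is exactly the centered version of
\[
-\frac{\partial_u\Phi}\delta=\frac{z+b\delta z^3}{\sqrt{\delta V(u)}} .
\]
Hence $v=(1+o(1))\delta V$ and $\theta'=\cov(z,z+b\delta z^3)=1+o(1)$. Moreover,
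\begin{equation}\label{info}
v\mathcal I-\theta'^2=b^2\delta^2\big(\var z\,\var z^3-\cov(z,z^3)^2\big)=(6+o(1))\,b^2\delta^2 .
\end{equation}

\emph{Step 3: the van Trees argument.} Let $\mathcal R^*=\sup_{u\in\Omega}\risk(\Xh,\mu_u)$, which we may assume finite. Let $\mathcal S_u$ be the score of the whole sample. For a fixed sample, integrate $(\Xh-\theta(u))\,\partial_u\big(\omega(u)^2\prod_if_u(x_i)\big)$ by parts in $u$. Then integrate over the sample. This gives
\[
\Lambda:=\int\omega^2\theta'\,du=\int\E_u\big[(\Xh-\theta(u))\,\omega\,(2\omega'+\omega\mathcal S_u)\big]du .
\]
Fubini's theorem applies because $\mathcal R^*<\infty$, $\Omega$ is compact and $\omega$ is Lipschitz. Cauchy--Schwarz with the weight $\theta'/v$ yields
\[
\Lambda^2\le\frac{\mathcal R^*\Lambda}n\int\frac v{\theta'}\big(4\omega'^2+n\omega^2\mathcal I\big)du .
\]
With \eqref{prof} and \eqref{info}, this becomes
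\begin{equation}\label{vt}
1-\mathcal R^*\le\frac1{\mathcal R^*}-1\le(1+o(1))\Big(6b^2\delta^2+\frac{4(1+\eps)a\delta}n\Big).
\end{equation}

\emph{Step 4: the least favorable mixture.} Let $b_*=\min\{1/6,\,2/(n\delta)\}$. Checking the two cases of \eqref{psi} gives
\[
6b_*^2\delta^2+4(1-6b_*)\delta/n=\Psi_n(\delta).
\]
Take $b=(1+\eps)b_*$ and $a=(1+\eps)(1-6b_*)+\delta^2$. Then $a+6b\ge1+\eps$. By \eqref{kurt}, $\mu_u\in\mathrm N_\delta$ for all $u\in\Omega$ once $\delta$ is small. Since $\delta^3/n\le6\delta\Psi_n(\delta)$ by \eqref{psib}, the bound \eqref{vt} is at most $(1+o(1))(1+\eps)^2\Psi_n(\delta)$. Choose $\eps$ with $(1+\eps)^2<1+\eta$, and then $\delta_\eta$ small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:margin}]
Condition $\mathcal N(\theta,1)$ on $|x-\theta|\le L$, where $L\ge2$. Let $\varphi$ be the standard normal density and $p=2L\varphi(L)/\int_{-L}^L\varphi$. Integration by parts gives $v=1-p$ and $m_4=3v-L^2p$. Thus $m_4-3v^2=p(3v-L^2)<0$, and these laws are platykurtic.

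Letting $L\to\infty$, monotone convergence shows that $\E(\Xh-\theta)^2\le1/n$ under $\mathcal N(\theta,1)$ for every $\theta$. Suppose $\Xh\ne\Xb$ on a set of positive Lebesgue measure. By strict convexity, $(\Xh+\Xb)/2$ then has risk below $1/n$ for every $\theta$. This contradicts the admissibility of $\Xb$ for a univariate normal mean under squared loss \citep{Blyth}.
\end{proof}

\end{document}
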